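# Capacitated Metric Labeling with Arbitrarily Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrews, Hajiaghayi, Karloff and Moitra gave an $O(\log n)$-approximation algorithm for Capacitated Metric Labeling with $n$ nodes and $k$ labels. It respects the capacities but takes time $n^{O(k)}$. When $k$ is unbounded, a polynomial-time algorithm with a finite ratio must exceed capacities unless $P=NP$. They asked whether exceeding them by a factor of $O(\log k)$ allows a polylogarithmic ratio.

We give a randomized algorithm whose running time is polynomial for all $k$. For arbitrary label semimetrics, assignment costs and capacities, it has ratio $O(\log n\cdot\min\{\log k,\log\log n\})$ and exceeds capacities by a factor of $O(\log^2 k)$.

The exponent 2 is optimal under a standard assumption. Unless $NP\subseteq BPTIME(n^{\mathrm{polylog}\,n})$, violation $O(\log^{2-\epsilon}k)$ does not allow even ratio $2^{\sqrt n}$ in polynomial time. Under this assumption, the answer to their question is no.

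## 1 Introduction

An instance of Capacitated Metric Labeling consists of a graph $G=(V,E)$ with nonnegative edge weights $w$, a set $L$ of labels with a semimetric $d_L$, nonnegative assignment costs $\phi$, and a capacity $l_t$ for each label $t$. A labeling $f:V\to L$ has cost

$$cost(G,f)=\sum_{v\in V}\phi(v,f(v))+\sum_{\{u,v\}\in E}w(u,v)\,d_L(f(u),f(v)).$$

Let $OPT$ be the least cost of a labeling with $|f^{-1}(t)|\le l_t$ for every $t$, and write $n=|V|$ and $k=|L|$. The problem is due to Andrews, Hajiaghayi, Karloff and Moitra [1]. It contains both Minimum Bisection and the Metric Labeling problem of Kleinberg and Tardos [10].

The main theorem of [1] is an $O(\log n)$-approximation in time $(n+1)^{3k}\,\mathrm{poly}(n,k)$. Our aim is to remove $k$ from the exponent. As [1] shows, this requires relaxing the capacities unless $P=NP$. We therefore call a labeling an *$(\alpha,\beta)$-approximation* if it costs at most $\alpha\cdot OPT$ and gives each label $t$ at most $\beta l_t$ nodes. The factor $\beta$ is the *violation*.

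We obtain polynomial time for every $k$ while losing at most a $\log\log n$ factor in the ratio. We also show, under complexity assumptions, that our violation is nearly the least possible.

### 1.1 Polynomial Time for Every Number of Labels

**Theorem 1.1.** *There is a randomized polynomial-time algorithm that, given any feasible instance of* Capacitated Metric Labeling*, returns with high probability an*
$$\Big(O\big(\log n\cdot\min\{\log k,\log\log n\}\big),\ O(\log^2k)\Big)\text{-approximation.}$$

The violation does not depend on $n$ or on the range of the weights and distances. For constant $k$, the algorithm of [1] remains preferable because it has no violation.

For unbounded $k$, Naor and Schwartz [11] and Andrews et al. [1] obtained a logarithmic ratio with $O(\log k)$ violation when both the metric and the capacities are uniform. The latter paper also obtains $O(\log k)$ violation when $OPT=0$. For general instances, one can apply to Räcke's decomposition trees [12] the framework of Bamas, Li and Rohwedder [2] for dynamic programs with packing constraints. This keeps the ratio $O(\log n)$. However, it takes quasi-polynomial time to reach polylogarithmic violation, and in polynomial time its violation is $(nk)^\epsilon$. We know of no published polynomial-time algorithm for the general problem in which both factors are polylogarithmic.

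Like [1], we first replace $G$ by a tree. We also use the idea behind their Conditional Expectation Constraint, which is to impose the capacities again after conditioning on a choice made by the rounding. Conditioning on all labels along a root-to-leaf path would give a linear program of quasi-polynomial size. We show instead that a labeling can be described, at a small loss in cost, so that each node has only polynomially many possible histories.

We round these histories from coarse scales to fine ones by Kleinberg–Tardos sampling. The load of a label then evolves like a branching process. A small bias in the sampling makes this process subcritical, which removes the dependence on $n$.

### 1.2 The Necessary Violation

Andrews et al. proved a lower bound of $(\log k)^{1/2-\epsilon}$ on the violation, assuming $NP\not\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. Zero-cost instances can encode Vector Scheduling, so the work of Sandeep [14] raises this to $(\log k)^{1-\epsilon}$. No argument based on zero-cost instances can go beyond $O(\log k)$. Open Question 1 of [1] asks whether that much violation suffices for a polylogarithmic ratio in general.

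**Theorem 1.2.** *Suppose a randomized polynomial-time algorithm returns a $(2^{\sqrt n},\beta(k))$-approximation with probability at least $2/3$, the input numbers being written in binary.*

*(a) If $\beta(k)=O(\log^{2-\epsilon}k)$ for some $\epsilon>0$, then $NP\subseteq BPTIME(n^{\mathrm{polylog}\,n})$.*

*(b) If $\beta(k)=o(\log^2k/\log\log k)$, then $NP\subseteq BPTIME(2^{n^\epsilon})$ for every $\epsilon>0$.*

*This holds even if $G$ is a tree, $d_L$ satisfies the ultrametric inequality, and $k\le n\le 2k$.*

Thus, unless NP has randomized subexponential algorithms, the violation in Theorem 1.1 is optimal up to a factor of $O(\log\log k)$.

Recursive constructions have given nearly log-squared hardness for Group Steiner Tree (Halperin and Krauthgamer [9]) and, closest to our setting, for $\ell_\infty$-Shortest Path (Carlson, Makarychev and Mosenzon [4]). We follow that general plan. The additional difficulty is that two nodes compete for a label only if their choices agree at every level of the recursion.

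## 2 Definitions

We write $\log$ for $\log_2$ and assume $n,k\ge4$. In Sections 2–4 we delete labels of capacity zero and scale $w$, $d_L$ and $\phi$ to be integers.

We use the following procedure from [10], which we call *correlated sampling*. Each node $v$ in some set has a distribution $P_v$ on a finite set $\mathcal O$. We repeatedly draw a uniform pair $(o,y)\in \mathcal O\times[0,1]$ and send to $o$ every remaining node $v$ with $y<P_v(o)$.

The destination of $v$ has law $P_v$, even conditioned on any sequence of draws that has not yet moved $v$. Two nodes $u,v$ receive different destinations with probability at most $\|P_u-P_v\|_1$. Indeed, the first draw that moves either of them moves only one with probability $\|P_u-P_v\|_1/\sum_o\max\{P_u(o),P_v(o)\}$.

### 2.1 Shallow Decomposition Trees

A *hierarchy* on a semimetric space $(X,d)$ is a sequence of successively finer partitions, from $\{X\}$ to singletons. Each partition carries an upper bound on the diameters of its parts, and each bound is at most half the previous one. For $x\ne y$, let $d'(x,y)$ be the bound of the last partition that keeps $x$ and $y$ together. Then $d'\ge d$, and $d'$ satisfies the ultrametric inequality.

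**Theorem 2.1** (Fakcharoenphol, Rao and Talwar [6]). *There is a distribution on hierarchies with $E[d'(x,y)]\le O(\log|X|)\,d(x,y)$ for all $x,y$. Given nonnegative weights $w$ on pairs, one can find in deterministic polynomial time a hierarchy with $\sum w(x,y)d'(x,y)\le O(\log|X|)\sum w(x,y)d(x,y)$.*

Points at distance zero are kept together until the final partition.

**Definition 2.1.** For a rooted tree $T$ on $V$, let $\bar v$ be the parent of $v$, and let $T_v$ consist of $v$ and its descendants. Let $w_T(v)$ be the weight of the edges of $G$ leaving $T_v$. Set
$$cost(T,f)=\sum_v\phi(v,f(v))+\sum_{v\neq root}w_T(v)\,d_L(f(v),f(\bar v)).$$

The triangle inequality along tree paths gives $cost(G,f)\le cost(T,f)$. The next lemma is Räcke's theorem [12] with a bound on the depth. We include a proof because we need this bound for arbitrary weights.

**Lemma 2.1.** *One can compute in polynomial time a list of rooted trees on $V$, each of depth at most $\log n$, such that every labeling $f$ has $cost(T,f)\le O(\log n)\,cost(G,f)$ for some $T$ in the list.*

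*Proof.* Make $G$ complete by adding edges of weight zero. Given edge lengths $\ell\ge0$, apply the deterministic part of Theorem 2.1 to their shortest-path semimetric.

Let each singleton represent itself, and let every other part inherit the representative of a largest child. Attach the representatives of its other children to that node. The resulting tree $T$ has depth at most $\log n$, because the part at least doubles in size whenever the representative changes.

Give each tree edge the shortest-path distance between its ends. A node is then within tree distance twice the diameter bound from the representative of any part containing it. Hence the tree distance between $u$ and $v$ is at most $4d'(u,v)$.

For each $v\ne root$, route $w_T(v)$ units along a shortest path from $v$ to $\bar v$. Let $load$ be the resulting vector of edge loads. Then $\ell\cdot load$ is the $w$-weighted sum of tree distances, so $\ell\cdot load\le\alpha\,\ell\cdot w$ for an integer $\alpha=O(\log n)$.

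We finish by the method of Carr and Vempala [5]. Consider the system $\ell\ge0$, $\ell\cdot(load-\alpha w)\ge1$, with one inequality for each routed tree of depth at most $\log n$. We have just shown how to find a violated inequality at any $\ell\ge0$. The ellipsoid method therefore finds an infeasible subsystem of polynomial size. Its trees form our list.

By Farkas' lemma, some convex combination of their load vectors is at most $\alpha w$. The edge term of $cost(T,f)$ is at most $\sum_{\{u,v\}}load(u,v)\,d_L(f(u),f(v))$, so averaging proves the lemma. ∎

## 3 Reduction to Polynomially Many Histories

We describe a labeling one scale at a time. At each scale, a node records the top of a tree component that contains it and an approximate label for that component. This section bounds the number of possibilities for both.

Let $\Delta_0$ be the diameter of $L$. Let $D\ge1$ be the least integer with $12\cdot2^{-(D-1)}\Delta_0<1$. Put $\Delta_j=2^{-j}\Delta_0$ for $j<D$, and $\Delta_D=0$. Note that $D$ is polynomial in the input length.

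### 3.1 Addresses for Labels

We give each label several addresses. Representing a point by several leaves of a tree is the idea of the multi-embeddings of Bartal and Mendel [3]. The count below uses telescoping ball sizes, as in [6].

**Lemma 3.1.** *One can compute in polynomial time sets $N_j(t)\subseteq L$ for $1\le j\le D$, with $N_D(t)=\{t\}$, that have the following properties. Call $(a_1,\dots,a_D)\in\prod_jN_j(t)$ an* address *of $t$.*

*(a) There are at most $k^4$ addresses in total.*

*(b) If addresses of $t$ and $t'$ agree in their first $j-1$ positions, then $d_L(t,t')\le24\Delta_j$.*

*(c) If $j<D$ and a nonempty set $X\subseteq L$ has diameter at most $4\Delta_j$, then $\bigcap_{t\in X}N_j(t)\ne\emptyset$.*

*Proof.* Fix $j<D$. Let $n_j(t)=|B(t,\Delta_j)|$, where $B$ denotes a closed ball in $L$. Scan the labels in nonincreasing order of $n_j$, and select a label if it is farther than $2\Delta_j$ from all labels already selected. Let $N_j(t)$ consist of the selected labels $a$ with $d_L(a,t)\le6\Delta_j$ and $n_j(a)\ge n_j(t)$.

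The balls $B(a,\Delta_j)$ for $a\in N_j(t)$ are disjoint. Therefore
$$|N_j(t)|\le|B(t,8\Delta_j)|\,/\,|B(t,\Delta_j)|.$$
The product of these ratios over $j<D$ telescopes to at most $k^3$. This proves (a).

In (b), the distance is at most $12\Delta_{j-1}$. For $j<D$ this equals $24\Delta_j$. For $j=D$ it is less than 1, so the distance is zero.

For (c), take $t^*\in X$ maximizing $n_j$. Some selected label $a$ has $d_L(a,t^*)\le2\Delta_j$ and $n_j(a)\ge n_j(t^*)$. It lies in $N_j(t)$ for every $t\in X$. ∎

### 3.2 Budgets for Edges

Fix a tree $T$ from Lemma 2.1 and a number $\Gamma>0$. We refer to $\{v,\bar v\}$ as edge $v$.

**Definition 3.1.** A *budget function* gives each edge $v$ a value $b(v)=2^{i(v)}\Gamma/n$, with $i(v)\in\{0,\dots,\lceil\log n\rceil\}$. We require $i(v)\le i(\bar v)+1$ whenever $\bar v$ is not the root.

Edge $v$ is *cut at level $j$* if $w_T(v)\Delta_j\le b(v)$. Deleting these edges leaves the *level-$j$ components*. Let $r_j(v)$ be the highest node in the level-$j$ component of $v$. We call $(r_1(v),\dots,r_D(v))$ a *root sequence* of $v$.

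The components become finer as $j$ grows, and they are singletons at level $D$.

**Lemma 3.2.** *Over all budget functions, each node has $O(n^3)$ root sequences. They can be listed in polynomial time.*

*Proof.* The root sequence of $v$ is determined by the exponents $i_1,\dots,i_p$ on the path from the root to $v$, where $p\le\log n$. The sequence $(i_m-m)_m$ is nonincreasing and takes values among $p+\lceil\log n\rceil$ integers. There are at most $2^{2p+\lceil\log n\rceil}=O(n^3)$ such sequences. ∎

Let $\rho=\min\{\log k,\log\log n\}$.

**Lemma 3.3** (Budget Lemma). *For every labeling $f$ there is a number $C\le O(\rho)\,cost(T,f)$ with the following property. If $\Gamma\ge C$, there is a budget function with $\sum_vb(v)\le5\Gamma$ under which the labels of each level-$j$ component have diameter at most $4\Delta_j$.*

*Proof.* Put $d_v=d_L(f(v),f(\bar v))$. We first find numbers $R_v\ge0$ satisfying:

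$(*)$ For $1\le j<D$, deleting the edges with $R_v\ge\Delta_j$ leaves components whose labels have diameter at most $4\Delta_j$.

One way is to apply Theorem 2.1 to $L$ and set $R_v=d'(f(v),f(\bar v))$. The ultrametric inequality gives $(*)$, and $E[R_v]\le O(\log k)\,d_v$.

A second way uses the depth bound $h=\log n$. For each $j<D$, call edge $v$ *long* if $d_v>\Delta_j/h$. Give each node a position equal to the sum of the values $d_u$ over the long edges $u$ on its path to the root. Take a uniformly shifted grid of spacing $\Delta_j$ on the real line, and mark the edges whose ends have positions in different grid intervals.

In a component of unmarked edges, every label is within $\Delta_j+h\cdot\Delta_j/h=2\Delta_j$ of the label of the top node. So $(*)$ holds if $R_v$ is the largest $\Delta_j$ at which $v$ is marked, or zero if it is never marked. Only long edges are marked, each with probability at most $\min\{1,d_v/\Delta_j\}$. Hence
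$$E[R_v]\le\sum_{j:\,\Delta_j<hd_v}\min\{\Delta_j,d_v\}\le(3+\log h)\,d_v.$$

The better of the two constructions has an outcome with $C:=\sum_vw_T(v)R_v\le O(\rho)\,cost(T,f)$.

We now smooth these costs along the tree. Let
$$c(v)=\sum_{u\in T_v}2^{\,depth(v)-depth(u)}\,w_T(u)R_u .$$
Then $c(v)\le C\le\Gamma$ and $\sum_vc(v)\le2C$. Also $c(v)\le2c(\bar v)$ whenever $\bar v$ is not the root.

Let $b(v)$ be the least number $2^i\Gamma/n$, with $i\ge0$ an integer, that is at least $c(v)$. This is a budget function, and its total is at most $\Gamma+4C\le5\Gamma$. Since $b(v)\ge w_T(v)R_v$, every edge with $R_v\ge\Delta_j$ is cut at level $j$. The diameter bound follows from $(*)$. ∎

## 4 Capacitated Metric Labeling for General $k$

We keep $T$ and $\Gamma$ fixed until the proof of Theorem 1.1.

### 4.1 The Linear Program

**Definition 4.1.** A *history* of $v$ is a sequence $((a_1,r_1),\dots,(a_D,r_D))$ in which $(a_j)$ is an address and $(r_j)$ is a root sequence of $v$. Its label is $a_D$. A *prefix* $s$ is an initial segment of a history of some node. We write $r(s)$ for the last $r_j$ in $s$, and let $r(\emptyset)$ be the root of $T$.

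There is a nonnegative variable for each node and each of its histories. Let $x(v,s)$ be the sum of the variables of $v$ whose histories begin with $s$. Let $x(v,s,t)$ be the part of this sum with label $t$. Put
$$z_j(v)=\sum_{|s|=j,\ r(s)=v}x(v,s).$$
The program (LP) minimizes
$$\sum_{v,t}\phi(v,t)\,x(v,\emptyset,t)+\sum_{v\ne root}w_T(v)\sum_{j=1}^D\Delta_jz_j(v)$$
subject to
$$x(v,\emptyset)=1\qquad\text{for all }v,\tag{4.1}$$
$$x(v,s)\le x(\bar v,s)\qquad\text{for all }s\text{ and all non-root }v\ne r(s),\tag{4.2}$$
$$\sum_{v\in T_u}x(v,s,t)\le l_t\,x(u,s)\qquad\text{for all }s,\ t\text{ and }u\in T_{r(s)}.\tag{4.3}$$

By Lemmas 3.1 and 3.2, (LP) has polynomial size.

**Lemma 4.1.** *Let $f$ respect the capacities, and let $\Gamma\ge C$ with $C$ as in Lemma 3.3. Then (LP) has a solution of value at most $\sum_v\phi(v,f(v))+10\Gamma$.*

*Proof.* Take the budget function of Lemma 3.3. For each level-$j$ component with $j<D$, Lemma 3.1(c) supplies one $a_j$ that lies in $N_j(f(v))$ for all its nodes $v$. With $a_D=f(v)$, this gives each node a history. Set these variables to 1 and all others to 0.

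Nodes in one level-$j$ component have the same prefix of length $j$. So if $x(v,s)=1$, then $x(u,s)=1$ for every $u$ on the path from $r(s)$ to $v$. This proves (4.2). It also shows that the left side of (4.3) is zero unless $x(u,s)=1$, and in that case the capacity of $t$ gives the inequality.

Finally, $z_j(v)=1$ exactly when $w_T(v)\Delta_j\le b(v)$. Edge $v$ therefore contributes at most $2b(v)$ to the objective. ∎

For any feasible $x$, both $x(v,\cdot)$ and $x(\bar v,\cdot)$ are probability distributions on the prefixes of length $j$. Thus (4.2) implies
$$\sum_{|s|=j}|x(v,s)-x(\bar v,s)|\le2z_j(v).\tag{4.4}$$

### 4.2 A Biased Rounding Procedure

**Definition 4.2.** An *event* of level $j$ is a set $A$ of prefixes of length $j$ that share the same $(a_1,\dots,a_j)$. We define $x(v,A)$ and $x(v,A,t)$ by summing over $A$. The event $A[a,r]$ consists of the prefixes obtained by appending $(a,r)$ to a member of $A$, and $A[a]=\bigcup_rA[a,r]$.

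Suppose $j<D$, and let $N$ be the number of addresses beginning with $(a_1,\dots,a_j)$. The *rank* of $A$ is $rk(A)=1+\lfloor\log N\rfloor$. Events of level $D$ have rank 0.

A symbol $a$ is *heavy* for $A$ if $j+1<D$ and more than $N/2$ of these addresses continue with $a$. Otherwise it is *light*.

At most one symbol is heavy. Appending a symbol never raises the rank, and appending a light one lowers it by at least 1. Set
$$\gamma=1/rk(\{\emptyset\})\ge1/(1+4\log k).$$

The procedure moves the nodes down a tree of *cells*, one level per round. A cell $\nu$ has an event $A_\nu$ and a *reference mass* $M_\nu$, and it is either *anchored* or *waiting*. All nodes start in an anchored cell with event $\{\emptyset\}$ and mass 1. Anchored cells are where we will apply (4.3). A node that follows heavy symbols waits until its mass has dropped by a constant factor before it is anchored again.

Round $j$ uses two thresholds, $\theta_j\in[1/8,1/4]$ and $\xi_j\in[1,2)$. Suppose $v$ is in a cell $\nu$ of level $j-1$, and let $A=A_\nu$. Let $H=A[a]$ for the heavy symbol $a$, or let $H$ be empty if there is none. Put $q_v=x(v,H)/x(v,A)$, and define
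$$p_v(a,r)=\kappa\cdot\frac{x(v,A[a,r])}{x(v,A)},\qquad
\kappa=\begin{cases}1-\gamma(1-q_v)&\text{if $a$ is heavy,}\\ 1+\gamma q_v&\text{if $a$ is light.}\end{cases}$$
We call $\kappa$ the *bias*. The numbers $p_v(a,r)$ sum to 1.

Each pair $(a,r)$ with $p_v(a,r)>0$ *directs* $v$ to a child of $\nu$, as follows.

- If $a$ is heavy and $x(v,H)\ge\theta_jM_\nu$, it directs $v$ to the unique waiting child of $\nu$. This child has event $H$ and mass $M_\nu$.
- Otherwise let $A'=A[a,r]$. By (4.2), $x(\cdot,A')$ is nonincreasing along the path from $r$ to $v$. Let $u$ be the highest node on this path for which the interval $(x(v,A'),x(u,A')]$ contains no number $\xi_j2^i$ with $i\in\mathbb Z$. The pair directs $v$ to the anchored child indexed by $(a,r,u)$. This child has event $A'$ and mass $x(u,A')$, and we call $u$ its *top*.

Let $P_v^\nu$ be the resulting distribution on the children of $\nu$. It does not depend on which other nodes are in $\nu$.

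> **Biased Rounding Procedure**
> - Choose all $\theta_j$ and $\xi_j$ independently and uniformly.
> - For $j=1,\dots,D$: in each occupied cell $\nu$ of level $j-1$, apply correlated sampling to the distributions $P^\nu_v$. Use independent draws in different cells.
> - Give each node the label $a_D$ of its final cell.

Each level has at most $n$ occupied cells, so the expected running time is polynomial. Random reals are only compared with rationals, so their bits can be generated as needed.

Take the root of $T$ as the top of the initial cell. If $v$ can reach an anchored cell $\sigma$ with top $u$, then
$$v\in T_u\quad\text{and}\quad M_\sigma/2<x(v,A_\sigma)\le M_\sigma.\tag{4.5}$$
Consequently, every cell $\nu$ that $v$ can reach satisfies
$$M_\nu/8\le x(v,A_\nu)\le M_\nu.\tag{4.6}$$

**Lemma 4.2.** *Fix the thresholds of the first $j$ rounds. The level-$j$ cells that $v$ can reach have disjoint events, and $v$ reaches such a cell $\nu$ with probability at most $e\cdot x(v,A_\nu)$.*

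*Proof.* Distinct children available to $v$ correspond to disjoint sets of pairs $(a,r)$, so disjointness follows by induction. The probability of reaching $\nu$ telescopes to $x(v,A_\nu)$ times the product of the biases along the way. At most $1/\gamma$ steps are light, so this product is at most $(1+\gamma)^{1/\gamma}\le e$. ∎

**Lemma 4.3** (Rounding Lemma). *The procedure returns a labeling $f$ for which $E[cost(T,f)]$ is at most an absolute constant times the value of $x$ in (LP).*

*Proof.* Lemma 4.2 gives $\Pr[f(v)=t]\le e\cdot x(v,\emptyset,t)$, which handles the assignment costs.

Fix an edge $v$, let $u=\bar v$, and fix a round $j$. Condition on the earlier thresholds. Consider a cell $\nu$ of level $j-1$ that both nodes can reach, and let $A=A_\nu$. Put
$$m_\nu=\min\{x(u,A),x(v,A)\},\qquad\epsilon_\nu=\sum_s|x(u,s)-x(v,s)|,$$
where $s$ ranges over the prefixes of length $j$ that extend a member of $A$. Write $\delta=\epsilon_\nu/m_\nu$.

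Before biasing, the distributions of $u$ and $v$ on pairs have $\ell_1$ distance at most $2\delta$. In particular $|q_u-q_v|\le\delta$. Biases are at most 2, so $\|p_u-p_v\|_1\le5\delta$.

Now take a pair $(a,r)$ in the support of both $p_u$ and $p_v$. Put $y_u=x(u,A[a,r])$ and $y_v=x(v,A[a,r])$. Since $u\in T_r$, (4.2) gives $y_v\le y_u$. The pair directs both nodes to the same child unless one of the following happens.

- The number $\theta_jM_\nu$ separates $x(u,H)$ from $x(v,H)$. By (4.6), this has probability at most $8\epsilon_\nu/M_\nu\le8\delta$.
- The interval $(y_v,y_u]$ contains a number $\xi_j2^i$. This has probability at most $2(y_u-y_v)/y_v$.

Since $p_v(a,r)\le2y_v/m_\nu$, the expected $p_v$-mass of common pairs that direct the two nodes differently is at most $8\delta+4\delta$. Therefore
$$E\,\|P_u^\nu-P_v^\nu\|_1\le5\delta+2\cdot12\delta=29\delta.$$

Both nodes reach $\nu$ with probability at most $e\cdot m_\nu$, and this event is independent of $\theta_j$ and $\xi_j$. By Lemma 4.2 and (4.4), they are first separated in round $j$ with probability at most
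$$29e\sum_\nu\epsilon_\nu\le58e\,z_j(v).$$
When this happens, their labels are within distance $24\Delta_j$ by Lemma 3.1(b). Summing over $j$ and over the edges proves the lemma. ∎

### 4.3 Concentration of the Loads

Fix all thresholds and a label $t$. For a cell $\nu$ that $v$ can reach, define the potential
$$\Phi(v,\nu)=e^{2\gamma\,rk(A_\nu)}\cdot\frac{x(v,A_\nu,t)}{l_t\,x(v,A_\nu)}.$$
The first factor is at most $e^2$. At level $D$, the potential is $1/l_t$ if $v$ receives label $t$, and zero otherwise.

**Lemma 4.4.** *(a) The nodes that can reach a cell $\nu$ have total potential at most 60 there.*

*(b) Suppose $v$ is in a cell $\nu$ of level less than $D$, and let $\sigma'$ be the next anchored cell it enters. Then $E[\Phi(v,\sigma')]\le\Phi(v,\nu)$. If $\nu$ is anchored, then $E[\Phi(v,\sigma')]\le e^{-\gamma/2}\Phi(v,\nu)$.*

*Proof.* (a) Let $\sigma$ be the last anchored cell on the way to $\nu$, possibly $\nu$ itself, and let $u$ be its top. Summing (4.3) over $A_\sigma$ gives
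$$\sum_{v\in T_u}x(v,A_\sigma,t)\le l_tM_\sigma.$$
Every node $v$ that can reach $\nu$ lies in $T_u$. It also satisfies $x(v,A_\nu,t)\le x(v,A_\sigma,t)$ and $x(v,A_\nu)\ge M_\sigma/8$. The total potential is thus at most $8e^2<60$.

(b) For each possible $\sigma'$, let $F(\sigma')$ be the product of the biases on the way from $\nu$ to $\sigma'$, multiplied by $e^{2\gamma(rk(A_{\sigma'})-rk(A_\nu))}$. Then
$$E[\Phi(v,\sigma')]=\frac{e^{2\gamma\,rk(A_\nu)}}{l_t\,x(v,A_\nu)}\sum_{\sigma'}F(\sigma')\,x(v,A_{\sigma'},t).$$
The possible cells $\sigma'$ correspond to disjoint sets of histories, so this is at most $\Phi(v,\nu)\max_{\sigma'}F(\sigma')$.

Every step from $\nu$ to $\sigma'$, except perhaps the last, is heavy. If the last is light, then $F\le(1+\gamma)e^{-2\gamma}\le e^{-\gamma}$. If all are heavy, then $F\le1$.

It remains to treat the case in which all steps are heavy and $\nu$ is anchored. Let $q^{(1)},q^{(2)},\dots$ be the values of $q_v$ in these steps, and let $H$ be the heavy event of the last step. The node did not wait in that step, so $x(v,H)<M_\nu/4$. By (4.5),
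$$\prod_iq^{(i)}=x(v,H)/x(v,A_\nu)<1/2.$$
Hence $\sum_i(1-q^{(i)})\ge1/2$, and $F\le\prod_i\big(1-\gamma(1-q^{(i)})\big)\le e^{-\gamma/2}$. ∎

**Lemma 4.5.** *With probability at least $3/4$, every label $t$ receives at most $\beta^*l_t$ nodes, where $\beta^*=e^2+720\ln(4k)/\gamma=O(\log^2k)$.*

*Proof.* Let $\lambda=\gamma/720$. Suppose the set $S$ of nodes arrives at an anchored cell $\sigma$. Let $Z$ be the number of them that finally receive $t$, divided by $l_t$. We claim that
$$E[e^{\lambda Z}]\le\exp\Big(\lambda\sum_{v\in S}\Phi(v,\sigma)\Big).\tag{4.7}$$
This is an equality at level $D$. We use backward induction on the level.

Reveal the draws in $\sigma$ one at a time, then those in its waiting child, then those in the waiting child of that cell, and so on. Stop when every node of $S$ has entered a new anchored cell. Let $Y_i$ be the total new potential of the nodes that draw $i$ sends to an anchored cell, with $Y_i=0$ after we stop. Put $Y=\sum_iY_i$.

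The new anchored cells evolve independently, so induction gives $E[e^{\lambda Z}]\le E[e^{\lambda Y}]$. Lemma 4.4(b) gives
$$E[Y]\le e^{-\gamma/2}\sum_{v\in S}\Phi(v,\sigma).$$

A draw sends nodes to only one cell, so $Y_i\le60$. After any draw, the nodes not yet anchored again occupy at most two cells, namely the current cell and its waiting child. Both parts of Lemma 4.4 then give
$$E\Big[\sum_{i'\ge i}Y_{i'}\ \Big|\ \text{the first $i$ draws}\Big]\le180.$$

We now argue as in Kac's moment formula (see [8]). For an integer $p\ge1$,
$$Y^p\le p!\sum_{i_1\le\dots\le i_p}Y_{i_1}\cdots Y_{i_p}.$$
Conditioning to remove the last index, $p-1$ times, yields $E[Y^p]\le p!\,180^{p-1}E[Y]$. Since $1-180\lambda=1-\gamma/4\ge e^{-\gamma/2}$, we obtain
$$E[e^{\lambda Y}]\le1+\frac{\lambda E[Y]}{1-180\lambda}\le\exp\Big(\lambda\sum_{v\in S}\Phi(v,\sigma)\Big).$$
This proves (4.7).

By (4.3), the total potential in the initial cell is at most $e^2$. For that cell, Markov's inequality gives $\Pr[Z>\beta^*]\le1/(4k)$. A union bound over the labels completes the proof. ∎

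**Theorem 1.1** (restated). *An $(O(\rho\log n),O(\log^2k))$-approximation can be found with high probability in polynomial time.*

*Proof.* By Lemmas 4.3 and 4.5, there is an absolute constant $c\ge1$ with the following property. With probability at least $1/2$, one run of the procedure has violation at most $\beta^*$ and has $cost(T,f)$ at most $c$ times the value of (LP).

Let $\Gamma_0=1/(20c)$. Try every tree from Lemma 2.1 and every $\Gamma=2^i\Gamma_0$, for $i$ from 0 up to a sufficiently large polynomial in the input length. Whenever (LP) is feasible, solve it and round it $n$ times. Among the labelings with violation at most $\beta^*$, return one of least cost in $G$. Overlong runs can be aborted with negligible loss in success probability.

Apply Lemmas 2.1 and 3.3 to an optimal labeling. For some tree they give $C\le O(\rho\log n)\,OPT$. Some tried value satisfies $C\le\Gamma\le\max\{2C,\Gamma_0\}$. By Lemma 4.1 and the inequality $cost(G,f)\le cost(T,f)$, the output costs at most $c(OPT+10\Gamma)$ with high probability.

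If $OPT\ge1$, this is $O(\rho\log n)\,OPT$. If $OPT=0$, it is at most $1/2$, so the cost is zero because costs are integers. ∎

## 5 Bicriteria Hardness

We start from a coloring problem with a constant gap and repeat it at every node of a tall tree. Random subtrees then define the capacity constraints.

### 5.1 A Reduction from 3-Coloring

Feige, Halldórsson, Kortsarz and Srinivasan [7] proved the following for some constant $\eta>0$. It is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic. As they do, we exploit the six permutations of a proper coloring.

**Lemma 5.1.** *For some constant $c_0>0$, the following problem is NP-hard. We are given a set $U$ and a list $\mathcal F$ of 6-element subsets, with every element in equally many of them. We must distinguish these cases.*

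*YES: Some $\chi:U\to[6]$ is one-to-one on every member of $\mathcal F$.*

*NO: For every $S\subseteq U$, at least a $c_0$ fraction of the members $F$ have $|F\cap S|\ne1$.*

*Proof.* Given a 5-regular graph, let $U$ consist of the pairs formed by an edge and a proper 3-coloring of its two ends. Create one member of $\mathcal F$ for each vertex $y$ and each triple $(e_1,e_2,e_3)$ of edges at $y$, with repetitions allowed. For $c=1,2,3$, this member contains the two elements over $e_c$ that give $y$ color $c$. Each element lies in 50 members.

Suppose the graph has a proper coloring. Each element of $U$ arises from it by a unique permutation of the three colors. Let $\chi$ record that permutation. The six elements of any member receive distinct permutations.

For the other case, fix $S\subseteq U$. Call $y$ *good* if $S$ meets each of its 125 members exactly once. The triples with $e_1=e_2=e_3$ show that $S$ has exactly one element over each edge at a good vertex $y$. These elements all give $y$ the same color, since otherwise some member would be met twice. The resulting coloring is proper on every edge between good vertices. So at least an $\eta/2$ fraction of the vertices are not good, and we may take $c_0=\eta/250$. ∎

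### 5.2 Random Subtrees

Let $\mathcal T$ be the tree of all strings over $U$ of length at most $h$, and let $N$ be its number of nodes. Each internal node $y$ independently picks a uniform $F\in\mathcal F$ and *selects* the six children $yu$ with $u\in F$. Let $\tau$ be the subtree reached from the root through selected children.

Given a coloring of the non-root nodes by $[6]$, the *word* of a leaf is the sequence of colors on its path from the root.

**Lemma 5.2.** *There are constants $c_1,h_0>0$ such that the following holds in the NO case whenever $h\ge\max\{h_0,\log|U|\}$. For every coloring, with probability at least $N^{-4}$, some $M=\lceil c_1h\ln N\rceil$ leaves of $\tau$ have the same word.*

*Proof.* Suppose this fails for some coloring. For a node $y$ of height $i$ and a word $a\in[6]^i$, let $Z(y,a)$ count the leaves reached from $y$ through selected children whose colors spell $a$.

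The node $y$ lies in $\tau$ with probability at least $1/N$, independently of the choices at and below $y$. Hence $\Pr[Z(y,a)\ge M]\le N^{-3}$. Define
$$\lambda=\frac{\ln N}{6M},\qquad K(y,a)=\ln E\big[e^{\lambda Z(y,a)}\big].$$
We first show that $K$ is bounded, and then that it must grow with the height.

*An upper bound.* Fix $y$ and $a$. Let $\mathcal E$ be the event that some node $y'$ at or below $y$ has $Z(y',a')\ge M$, where $a'$ is the suffix of $a$ of the appropriate length. Then $\Pr[\mathcal E]\le N^{-2}$.

Suppose $Z(y,a)\ge6jM$. In the tree of paths to the counted leaves, repeatedly remove the subtree of a deepest node that has at least $M$ counted leaves left. Each removal takes fewer than $6M$ of them, so we can do this $j$ times. Thus $\mathcal E$ is certified by the choices at each of $j$ disjoint sets of nodes.

Reimer's inequality [13] states that, in a finite product probability space, the probability that events occur with disjoint certificates is at most the product of their probabilities. It gives $\Pr[Z(y,a)\ge6jM]\le N^{-2j}$. Consequently
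$$K(y,a)\le\ln\sum_{j\ge0}N^{j+1}N^{-2j}\le\ln(2N)\le12M\lambda.\tag{5.1}$$

*One level.* Let $y$ be internal, let $a=(c,a')$, and write $K=K(y,a)$. Put $g(u)=K(yu,a')$ if $yu$ has color $c$, and $g(u)=0$ otherwise. Independence gives
$$K=\ln E_F\exp\Big(\sum_{u\in F}g(u)\Big).$$
Let $m=6E_u[g(u)]$ for uniform $u\in U$, and suppose for now that $m>0$. The variable $X=\frac1m\sum_{u\in F}g(u)$ has mean 1.

Apply Jensen's inequality with the density $R=1+\theta(X-1)$, where $\theta=\min\{m,1\}/2$. Since $E[R\ln R]\le E[R(R-1)]=\theta^2\mathrm{Var}(X)$, we get
$$K\ge mE[RX]-E[R\ln R]\ge m+\tfrac14\,m\min\{m,1\}\,\mathrm{Var}(X).$$

For a parameter $s>0$, let $\psi(x)=x\ln(1+x/s)$. This function is increasing and superadditive on $x\ge0$. Put $Q=m^2\,\mathrm{Var}(X)/(m+s)$. The previous display gives
$$Q\le4(1+1/s)(K-m),$$
and the inequality $\ln x\le x-1$ gives
$$E[\psi(mX)]-\psi(m)=m\,E\Big[X\ln\frac{s+mX}{s+m}\Big]\le Q.$$

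Now apply the NO condition to $S=\{u:g(u)>m/2\}$. If $|F\cap S|\ne1$, then either $X\le3/4$ or the second largest value $x$ of $g$ on $F$ is at least $m/20$. By Chebyshev's inequality, the latter holds with probability at least $c_0-16\,\mathrm{Var}(X)$. When it holds and $m\ge20s$,
$$\psi(mX)-\sum_{u\in F}\psi(g(u))\ge x\ln\frac{s+2x}{s+x}\ge x\ln\frac32\ge\frac m{50}.$$
The left side is nonnegative for every $F$. So for $m\ge20s$,
$$E[\psi(mX)]-6E_u[\psi(g(u))]\ge\frac m{50}\big(c_0-16\,\mathrm{Var}(X)\big)\ge\frac{c_0m}{50}-Q.$$
For $m<20s$ we use only that this difference is nonnegative. Since $\psi(K)\ge\psi(m)$, in both cases
$$\psi(K)-6E_u[\psi(g(u))]\ge\frac{c_0}{50}(m-20s)-8(1+1/s)(K-m).\tag{5.2}$$
This also holds when $m=0$, because then $K=0$.

*Summing over levels.* Let $K_i$ and $\Psi_i$ be the averages of $K(y,a)$ and $\psi(K(y,a))$ over all nodes $y$ of height $i$ and all $a\in[6]^i$. At height $i+1$, the average of $m$ is $K_i$ and the average of $6E_u[\psi(g(u))]$ is $\Psi_i$. Together with $K\ge m$ and (5.1), this gives
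$$\lambda=K_0\le K_1\le\dots\le K_h\le12M\lambda.$$

Suppose $K_i\in[\mu,2\mu)$ for $i_0\le i\le i_1$, where $\mu\ge\lambda$. Take $s=\mu/40$. Average (5.2) at each of the heights $i_0+1,\dots,i_1$ and add the results. Using (5.1), we obtain
$$(i_1-i_0)\frac{c_0\mu}{100}\le\Psi_{i_1}+8\Big(1+\frac{40}\mu\Big)\mu\le2\mu\ln(1+480M)+8\mu+320.$$
So only $O(1/\mu+\ln(2M))$ heights have $K_i\in[\mu,2\mu)$. Summing over $\mu=\lambda,2\lambda,4\lambda,\dots$ up to $12M\lambda$ gives
$$h\le c_2\big(M/\ln N+\ln^2(2M)\big),$$
where $c_2$ depends only on $c_0$.

Take $c_1=1/(4c_2)$. For large $h$, the first term on the right contributes at most $h/2$. Since $h\ge\log|U|$, we have $M=O(h^3)$, so the second contributes $O(\ln^2h)$. This is a contradiction once $h_0$ is large enough. ∎

### 5.3 The Labeling Instance

**Theorem 1.2** (restated). *A randomized polynomial-time $(2^{\sqrt n},\beta(k))$-approximation implies $NP\subseteq BPTIME(n^{\mathrm{polylog}\,n})$ if $\beta(k)=O(\log^{2-\epsilon}k)$. It implies $NP\subseteq\bigcap_{\epsilon>0}BPTIME(2^{n^\epsilon})$ if $\beta(k)=o(\log^2k/\log\log k)$.*

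*Proof.* Start from an instance of Lemma 5.1. We may assume that $|U|$ is large. Draw $J=N^6$ independent subtrees $\tau_1,\dots,\tau_J$.

In the NO case, apply Lemma 5.2 and a union bound over all colorings. Except with probability $6^Ne^{-N^2}$, every coloring gives the same word to $M$ leaves of some $\tau_j$.

Build the following instance.

- **Graph.** Start from $\mathcal T$. For each $j$ and each leaf $z$ of $\tau_j$, attach a new child $(z,j)$ to $z$. This tree has $n=N+6^hJ$ nodes. Put $W=2^n$. Every edge from a node of depth $i$ to one of its children has weight $W^{i+1}$.
- **Labels.** These are the pairs $(a,j)$ with $a\in[6]^h$ and $0\le j\le J$, so $k\le n\le2k$. The capacity is $n$ if $j=0$, and 1 otherwise.
- **Distances.** Two labels are at distance $W^{-i}$ if their words first differ in position $i$. They are at distance 0 if their words are equal.
- **Assignment costs.** A node of $\mathcal T$ pays zero for the labels $(a,0)$. A node $(z,j)$ pays zero for the labels $(a,j)$. Every other assignment costs $W$.

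The encoding has length polynomial in $N$.

In the YES case, give the node $u_1\cdots u_i$ the word $(\chi(u_1),\dots,\chi(u_i),1,\dots,1)$, and give $(z,j)$ the word of $z$. Choose the second coordinates so that no assignment cost is paid. Each edge costs at most 1. Each $\tau_j$ has exactly one leaf with each word, so the capacities hold. Hence $OPT\le n$.

In the NO case, consider any labeling of cost less than $W$. It pays no assignment cost, and the word of a node of depth $i$ agrees with the words of its children in the first $i$ positions. Color each node of $\mathcal T$ of depth $i\ge1$ by the $i$th letter of its word. Then $(z,j)$ has label $(a,j)$, where $a$ is the word of $z$ under this coloring. Outside the failure event above, some label of capacity 1 therefore receives at least $M$ nodes.

Since $2^{\sqrt n}n<W$, the assumed algorithm distinguishes the two cases whenever $\beta(k)<M$. We have $\log k=\Theta(\log N)=\Theta(h\log|U|)$, and so
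$$M=\Theta\big(\log^2k/\log|U|\big).$$

For (a), assume $\epsilon\le1$ and take $h=\lceil\log^{1/\epsilon}|U|\rceil$. The instance has quasi-polynomial size. Also $\log|U|=O\big((\log k)^{\epsilon/(1+\epsilon)}\big)$, so $M=\omega(\log^{2-\epsilon}k)$.

For (b), take $h=\lceil|U|^\delta\rceil$ for a constant $\delta>0$. Then $M=\Omega(\delta\log^2k/\log\log k)$, and the instance has size $2^{O(|U|^\delta\log|U|)}$. Since $\delta$ can be arbitrarily small, the claim follows. ∎

## 6 Open Questions

Theorem 1.1 loses the factor $\min\{\log k,\log\log n\}$ against the ratio of [1]. This loss occurs only in the Budget Lemma, since the rounding itself costs a constant factor.

**Open Question 1.** *Is there a polynomial-time $(O(\log n),O(\log^2k))$-approximation for all $k$?*

A factor of $\log\log k$ also remains between our two bounds on the violation.

**Open Question 2.** *Can a polylogarithmic ratio be achieved in polynomial time with violation $O(\log^2k/\log\log k)$?*
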